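\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\cond}{cond}

\title{Degree versus Speed in Multiplicative Updates\\ for Polynomial Root Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ and $q$ be polynomials with nonnegative coefficients. Gillis proved that the updates $x\mapsto x\,p(x)/q(x)$ and $x\mapsto x\,q(x)/p(x)$ converge monotonically to the positive roots of $p-q$ when no root of $p-q$ has negative real part. The rate can be exponentially poor. We determine how much can be gained by using any other pair with the same fixed points. Suppose that the $n$ roots lie at the quantiles of a positive $C^1$ density $w$ on a compact subinterval of $[0,\infty)$. Then the least degree of a pair that converges monotonically, with asymptotic ratio at most $1-1/T$ at every root, is
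\[
\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{n^2}{\log(nT)}\int x\,w(x)^2\,dx ,
\]
provided that $T>1$ stays away from $1$ and $\log T=o(n)$. The lower bound does not require monotonicity, and shifts that keep the roots positive affect only the constant. The matching pairs are built from the roots. For Wilkinson's polynomial, any fixed ratio in $(0,1)$ costs degree $(\pi^2/4+o(1))\,n^2/\log n$.
\end{abstract}

\section{Introduction}

Let $f$ be a polynomial with $n$ positive roots. To compute them, one can choose polynomials $p$ and $q$ with nonnegative coefficients that agree at these roots, and iterate
\begin{equation}\label{mu}
x\mapsto x\,\frac{p(x)}{q(x)} \qquad\text{or}\qquad x\mapsto x\,\frac{q(x)}{p(x)} .
\end{equation}
At a root $r$, these two maps have derivatives $1\pm\gamma(r)$, where
\begin{equation}\label{speed}
\gamma(r)=\frac{r\,|p'(r)-q'(r)|}{p(r)} .
\end{equation}
We call $\gamma(r)$ the \emph{speed} at $r$. When it is small, about $1/\gamma(r)$ iterations are needed to divide the error by $e$.

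Gillis~\cite{gillis} studied the choice $p-q=f$ as a model for the updates of nonnegative matrix factorization~\cite{ls}. He proved that, if the roots of $f$ lie in the closed right half-plane, the iterates never cross a root and converge linearly to simple roots. He also noted that the convergence is slow, that a shift can improve it, and that acceleration deserves further study.

There is a lot of freedom for acceleration within~\eqref{mu}: we can shift $f$, multiply it by another polynomial, and split the result in many ways. In this paper, we find the limit of all these devices at once. Consider Wilkinson's polynomial $\prod_{j=1}^n(x-j)$, for which the smallest speed of the original update is $(3+2\sqrt2)^{-n+o(n)}$. We will show that speed $1/T$ at every root requires degree
\[
\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{n^2}{\log(nT)} ,
\]
whichever shift keeping the roots positive is used. We will also show that this degree is reached by updates that never cross a root. Here $T>1$ may be constant or may grow with $n$, as long as $\log T=o(n)$.

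This follows from three general results. The first bounds the number of fast fixed points of an arbitrary pair (Theorem~\ref{count}). The second bounds the degree from below in terms of the distribution of these points (Theorem~\ref{lower}). The third shows that this bound is asymptotically exact for regularly distributed roots (Theorem~\ref{exact}).

The speed is closely tied to the componentwise condition number of a root (Remark~\ref{condrem}), and the nearest earlier work concerns conditioning. Gautschi~\cite{gautschi} found the growth rate $3+2\sqrt2$ for Wilkinson's polynomial itself. Moroz~\cite{moroz} proved that a normwise condition number is exponential in the number of roots in certain disks. Imbach and Moroz~\cite{im} locate the componentwise well-conditioned roots using local approximations of low degree. Their decomposition into rings, combined with the Cauchy--Schwarz inequality, appears to give a bound of the form of Theorem~\ref{count} with a larger constant, so we do not claim that order of magnitude as new. To our knowledge, the exact constant, its dependence on the distribution of the roots, and the matching monotone updates are new. Theorem~\ref{count} resembles the inequality of Erd\H{o}s and Tur\'an~\cite{et}, whose sharp form is due to Shu and Wang~\cite{sw}. That inequality involves the size of a polynomial relative to its extreme coefficients, which is unrestricted here.

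Counting zeros with Jensen's formula is classical. Our construction is a nonuniform version of Graeffe's root powering (see~\cite{mz}), and uses products of the kind made familiar by Newman~\cite{newman}. It also involves approximation by ratios of polynomials with nonnegative coefficients, a subject studied by Borwein~\cite{borwein}. The proofs below do not depend on the results of these papers.

Section~\ref{not} sets up the notation, Section~\ref{main} contains the theorems and their proofs, and Section~\ref{ex} applies them to Wilkinson's polynomial.

\section{Assumptions and Notation}\label{not}

A \emph{pair} $(p,q)$ consists of two distinct nonzero polynomials with nonnegative coefficients. Its degree is $\max(\deg p,\deg q)$. Its \emph{fixed points} are the positive roots of $p-q$, and a fixed point $r$ is \emph{$T$-fast} if $\gamma(r)\ge1/T$. This is necessary for either update to converge to $r$ with asymptotic ratio at most $1-1/T$.

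The fixed points cut $(0,\infty)$ into relatively closed intervals. The pair is \emph{monotone} if both updates map each of these intervals into itself. In that case, the two sequences started at an interior point converge monotonically to the two ends of the interval. Moreover $\gamma(r)\le1$, so that the asymptotic ratio at $r$ is $1-\gamma(r)$. We write $N(f,T)$ for the least degree of a monotone pair whose fixed points are exactly the positive roots of $f$ and are all $T$-fast.

For an integrable function $w\ge0$ on $(0,\infty)$, let
\[
J(w)=\int_0^\infty x\,w(x)^2\,dx .
\]
The following assumption is not needed for Theorems~\ref{count} and~\ref{lower}.

\begin{assumption}\label{as}
The function $w$ is a positive $C^1$ probability density on $[a,b]$, where $0\le a<b<\infty$, and is zero elsewhere. The polynomial $f_n=\prod_{j=1}^n(x-r_j)$ has its roots $r_j\in(a,b]$ given by $\int_a^{r_j}w=j/n$.
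\end{assumption}

We will work in the variable $s=\log x$. For a pair of degree at most $N$, define
\[
F(z)=p(e^z)-q(e^z),\qquad \phi(s)=\log\big(p(e^s)+q(e^s)\big),\qquad B(s)=F(s)e^{-\phi(s)} .
\]
Since the coefficients are nonnegative,
\begin{equation}\label{major}
\log|F(z)|\le\phi(\operatorname{Re}z)\quad\text{for all } z\in\mathbb C .
\end{equation}
Also, $\phi'(s)$ and $\phi''(s)$ are the mean and the variance of a distribution on $\{0,\dots,N\}$. Hence $\phi$ is Lipschitz, $\phi''$ is bounded and nonnegative, and $\int_{\mathbb R}\phi''\le N$. The updates and the speed become
\begin{equation}\label{logmu}
s\mapsto s\pm2\artanh B(s),\qquad \gamma(r)=2\,|B'(\log r)| .
\end{equation}

Let us introduce the even function
\[
g(u)=\log\coth\frac{|u|}{2}=2\sum_{l=1,3,5,\dots}\frac{e^{-l|u|}}{l}.
\]
The series shows that $\int_{\mathbb R}g=\pi^2/2$ and that $g''\ge g>0$ on $(0,\infty)$. For $u>0$, we also have $g'(u)=-1/\sinh u$ and
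\begin{equation}\label{gbound}
g(u)\le\log(1+2/u)\le\sqrt{2/u}.
\end{equation}
We set $c_\eta=2\int_\eta^\infty g$, which tends to $\pi^2/2$ as $\eta\to0$.

Finally, let $\omega(v)=1/(\pi\cosh v)$, which is a probability density, and for $\beta>0$ let
\[
V_\beta(s)=\int_{\mathbb R}\omega(v)\,\phi(s+v/\beta)\,dv-\phi(s).
\]
Taylor's formula gives
\[
\phi(s+v/\beta)+\phi(s-v/\beta)-2\phi(s)=\beta^{-2}\int_{-v}^v(v-|u|)\,\phi''(s+u/\beta)\,du .
\]
Integrating against $\omega$ over $v>0$, we obtain
\begin{equation}\label{kernel}
\beta^2V_\beta(s)=\int_{\mathbb R}\Omega(u)\,\phi''(s+u/\beta)\,du,
\qquad \Omega(u)=\int_{|u|}^\infty(v-|u|)\,\omega(v)\,dv .
\end{equation}
Here $\int_{\mathbb R}\Omega=\int_0^\infty v^2\omega(v)\,dv=\pi^2/8$. Since $\omega(v)\ge\omega(u)e^{-(v-u)}$ for $v\ge u\ge0$, we have $\Omega\ge\omega$. Differentiating the definition of $V_\beta$ twice and comparing with~\eqref{kernel}, we conclude that
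\begin{equation}\label{Vprop}
V_\beta\ge0,\qquad V_\beta''\le\beta^2V_\beta,\qquad \int_{\mathbb R}V_\beta\le\frac{\pi^2N}{8\beta^2}.
\end{equation}

\section{Main results}\label{main}

We begin with the lower bounds. The idea is that fast fixed points can be close together only where $\phi''$ is large, while the integral of $\phi''$ is at most the degree.

\begin{lemma}\label{point}
Let $s_1<\dots<s_m$ be logarithms of $T$-fast fixed points of a pair. Let $\beta,\eta>0$ and $M\ge\max\{0,\log(\beta T)+g(\eta)\}$. Then, for all real $s$,
\begin{equation}\label{pointwise}
\sum_{i=1}^m g\big(\beta|s-s_i|+\eta\big)\le V_\beta(s)+M e^{-\beta\dist(s,[s_1,s_m])}.
\end{equation}
\end{lemma}

\begin{proof}
We first treat $s=s_j$. The function
\[
\Phi(\zeta)=\frac1\zeta\,F\Big(s_j+\frac1\beta\log\frac{1+\zeta}{1-\zeta}\Big)
\]
is holomorphic in the unit disk. It vanishes at $\zeta_i=\tanh(\beta(s_i-s_j)/2)$ for $i\ne j$, and
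\[
|\Phi(0)|=\frac{2|F'(s_j)|}{\beta}\ge \frac{e^{\phi(s_j)}}{\beta T}.
\]
For $\varrho<1$ close to $1$, Jensen's formula and~\eqref{major} give
\[
\log|\Phi(0)|+\sum_{i\ne j}\log\frac{\varrho}{|\zeta_i|}
\le\frac1{2\pi}\int_0^{2\pi}\phi\Big(s_j+\frac1\beta\log\Big|\frac{1+\varrho e^{\mathrm i\theta}}{1-\varrho e^{\mathrm i\theta}}\Big|\Big)d\theta-\log\varrho .
\]
As $\varrho\to1$, the inner logarithm tends to $v=\log|\cot(\theta/2)|$, and its absolute value is at most $|v|$. For uniform $\theta$, the variable $v$ has density $\omega$. Dominated convergence therefore yields
\[
\sum_{i\ne j}g\big(\beta(s_j-s_i)\big)\le V_\beta(s_j)+\log(\beta T).
\]
Adding $g(\eta)$ and using that $g$ decreases on $(0,\infty)$, we get~\eqref{pointwise} at $s_j$.

Now let $D(s)$ be the left-hand side of~\eqref{pointwise} minus the right-hand side. This function is continuous, nonpositive at each $s_j$, and has nonpositive upper limit at $\pm\infty$. Away from the $s_j$, it is smooth and satisfies $D''\ge\beta^2D$, by $g''\ge g$, \eqref{Vprop} and $M\ge0$. It therefore has no positive maximum, and $D\le0$.
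\end{proof}

\begin{theorem}\label{count}
Suppose that a pair of degree at most $N\ge1$ has $m$ fixed points that are $T$-fast and lie in an interval $[x_0,e^Lx_0]$, with $x_0,L>0$. Then, for every $0<\varepsilon<1$,
\[
(1-\varepsilon)\,m\le\frac1\pi\sqrt{2NLM}+\frac{4}{\pi^2}M,
\quad\text{where}\quad
M=\max\Big\{2,\ \log\Big(\frac{5T}{\varepsilon^2}\sqrt{\frac NL}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Take $\eta=\varepsilon^2/2$ and $\beta=\pi\sqrt{N/(8LM)}\le\sqrt{N/L}$. By~\eqref{gbound}, we have $g(\eta)\le\log(5/\varepsilon^2)$, so Lemma~\ref{point} applies. Also by~\eqref{gbound}, $c_\eta\ge\pi^2/2-4\varepsilon\ge(1-\varepsilon)\pi^2/2$. Integrating~\eqref{pointwise} over $\mathbb R$ and multiplying by $\beta$, we obtain
\[
c_\eta m\le\frac{\pi^2N}{8\beta}+\beta LM+2M=\pi\sqrt{NLM/2}+2M .
\]
It remains to divide by $\pi^2/2$.
\end{proof}

When the fixed points are unevenly spread, we can do better by letting $\beta$ depend on the location.

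\begin{theorem}\label{lower}
Let $w\ge0$ be integrable on $(0,\infty)$, and let $T_n\ge1$ satisfy $\log T_n=o(n)$. Let $(p_n,q_n)$ be pairs of degree $N_n$. Suppose that each compact interval $X\subset(0,\infty)$ contains at least $n\int_Xw-o(n)$ fixed points of $(p_n,q_n)$ that are $T_n$-fast. Then
\[
\liminf_{n\to\infty}\frac{N_n\log(nT_n)}{n^2}\ge\frac{\pi^2}{2}J(w).
\]
\end{theorem}

\begin{proof}
Let $\ell=\log(nT_n)$ and $\rho(s)=e^sw(e^s)$, so that $J(w)=\int\rho^2$. Fix finitely many disjoint compact intervals $I_i\subset\mathbb R$, with lengths $L_i$ and masses $\alpha_i=\int_{I_i}\rho>0$. Set
\[
\beta_i=\frac{\pi^2\alpha_i\,n}{4L_i\,\ell}.
\]
Then $\beta_i\to\infty$ and $\beta_i=o(n)$. For fixed $\eta$ and large $n$, Lemma~\ref{point} thus applies with $\beta=\beta_i$ and $M=\ell$.

Let us integrate~\eqref{pointwise} over $I_i$ and multiply by $\beta_i$. Each fast point in a fixed compact subinterval of the interior of $I_i$ contributes $c_\eta-o(1)$ to the left-hand side. Letting $n\to\infty$, then enlarging the subinterval and letting $\eta\to0$, we find
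\[
\beta_i\int_{I_i}V_{\beta_i}+\beta_iL_i\ell\ge\Big(\frac{\pi^2}{2}-o(1)\Big)\alpha_in .
\]
Since $\beta_iL_i\ell=\pi^2\alpha_in/4$, it follows that
\begin{equation}\label{local}
\beta_i^2\int_{I_i}V_{\beta_i}\ge\Big(\frac{\pi^4}{16}-o(1)\Big)\frac{\alpha_i^2}{L_i}\,\frac{n^2}{\ell}.
\end{equation}
On the other hand, \eqref{kernel} gives
\[
\sum_i\beta_i^2\int_{I_i}V_{\beta_i}=\int_{\mathbb R}\phi''(y)\sum_i\int_{I_i}\beta_i\,\Omega\big(\beta_i(s-y)\big)\,ds\,dy .
\]
There is a fixed $d_0>0$ such that each $y$ is within $d_0$ of at most one interval. Hence the inner sum is at most $\pi^2/8+o(1)$, uniformly in $y$, and the whole expression is at most $(\pi^2/8+o(1))N_n$. Comparing with~\eqref{local},
\[
\liminf_{n\to\infty}\frac{N_n\ell}{n^2}\ge\frac{\pi^2}{2}\sum_i\frac{\alpha_i^2}{L_i}.
\]
By continuity of the right-hand side, the intervals may share endpoints or have zero mass. Take the dyadic intervals of length $2^{-k}$ in $[-k,k]$. By Lebesgue's differentiation theorem and Fatou's lemma, the lower limit of the sum as $k\to\infty$ is at least $\int\rho^2$.
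\end{proof}

We now turn to the construction. Given $0<r_1<\dots<r_n$ and positive integers $k_1,\dots,k_n$, let $s_j=\log r_j$, $d(s)=\min_j|s-s_j|$, $K=\max_jk_j$, and
\[
\Pi_\pm(x)=\prod_{j=1}^n\big(x^{k_j}\pm r_j^{k_j}\big),\qquad
E(s)=\frac{\prod_{j=1}^n\tanh\big(k_j|s-s_j|/2\big)}{\tanh\big(d(s)/2\big)} .
\]
The function $E$ extends to a positive continuous function on $\mathbb R$, with
\begin{equation}\label{Eroot}
\log E(s_j)=\log k_j-\sum_{i\ne j}g\big(k_i(s_j-s_i)\big).
\end{equation}
Since $\tanh(ku)\le k\tanh u$ for $k\ge1$ and $u\ge0$, we have $E\le K$.

\begin{lemma}\label{build}
Let $P$ and $Q\ne0$ be polynomials with nonnegative coefficients such that $H(s)=1+P(e^s)/Q(e^s)$ satisfies $H\ge E$ on $\mathbb R$. Then
\[
p=(P+Q)\,\Pi_++Q\,\Pi_-,\qquad q=(P+Q)\,\Pi_+-Q\,\Pi_-
\]
form a monotone pair with fixed points $r_1,\dots,r_n$ and speeds $\gamma(r_j)=E(s_j)/H(s_j)$.
\end{lemma}

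\begin{proof}
The polynomials $\Pi_+\pm\Pi_-$ are nonzero and have nonnegative coefficients, so the same is true of $p$ and $q$. For this pair, $|B|=(E/H)\tanh(d/2)$. This identifies the fixed points and, by~\eqref{logmu}, the speeds. It also shows that a step from $s$ has length at most $d(s)$, so that no fixed point is crossed.
\end{proof}

The constant $H=K$ is always allowed. To get speeds of order one, we need $H$ to follow $E$ closely, and the next lemma bounds the degree that this costs.

\begin{lemma}\label{approx}
Let $h:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz, $\Lambda>0$, with total variation $\mathcal V<\infty$, and let $0<\tau\le1$. There are nonzero polynomials $P,Q$ with nonnegative coefficients, of degree at most $\lceil\Lambda/\tau\rceil\mathcal V/\tau$, such that
\[
h(s)\le\log\frac{P(e^s)}{Q(e^s)}\le h(s)+28\tau\quad\text{for all real } s .
\]
\end{lemma}

\begin{proof}
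Write $h=h(-\infty)+h_1-h_2$, where $h_1,h_2$ are nondecreasing and $\Lambda$-Lipschitz, vanish at $-\infty$, and satisfy $\sup h_1+\sup h_2=\mathcal V$. For each integer $l\ge1$ with $l\tau<\sup h_1$, choose $t_l$ such that $h_1(t_l)=l\tau$. These points are at least $\tau/\Lambda$ apart, and the step function $\tau\,\#\{l:t_l\le s\}$ is within $\tau$ of $h_1$.

Let $k=\lceil\Lambda/\tau\rceil$ and
\[
\chi(y)=\log\frac{1+e^{y+\tau}}{1+e^y}=\int_y^{y+\tau}\frac{e^v}{1+e^v}\,dv .
\]
We have $0\le\chi(y)\le\tau e^{1+y}$ for $y<0$, and $0\le\tau-\chi(y)\le\tau e^{-y}$ for $y\ge0$. The numbers $k(s-t_l)$ are at least $1$ apart. Hence $\sum_l\chi(k(s-t_l))$ differs from the step function by at most $(e+1)\tau/(1-e^{-1})<6\tau$, and from $h_1$ by at most $7\tau$.

Each term of this sum is the logarithm of a ratio of two binomials in $x=e^s$, of degree $k$ and with positive coefficients. We treat $h_2$ in the same way, divide the two products, and multiply by $e^{h(-\infty)+14\tau}$. There are at most $\mathcal V/\tau$ factors in total.
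\end{proof}

\begin{theorem}\label{exact}
Let $f_n$ satisfy Assumption~\ref{as}, and let $\inf_nT_n>1$ and $\log T_n=o(n)$. Then
\[
N(f_n,T_n)=\Big(\frac{\pi^2}{2}+o(1)\Big)J(w)\,\frac{n^2}{\log(nT_n)} .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{lower}. For the upper bound, fix $0<\varepsilon<1$, and write $T=T_n$ and $\ell=\log(nT)$. Throughout, $n$ is large and the estimates are uniform in the indices.

Let $\psi:[0,1]\to[a,b]$ be the quantile function of $w$, and let $\sigma(u)=\psi(u)\,w(\psi(u))$. Then $\int_0^1\sigma=J(w)$, and there are constants $c,C>0$ such that $\sigma(u)\ge cu$ and $\sigma$ is $C$-Lipschitz. The function $S(y)=\log\psi(y/n)$, defined for $0<y\le n$, satisfies $S(j)=s_j$ and $S'(y)=1/(n\sigma(y/n))$. We choose
\[
\lambda=\frac{(1+\varepsilon)\pi^2}{2\ell},\qquad \nu=\lambda n,\qquad \delta=\frac1{\log\nu},\qquad
k_j=\big\lceil\nu\big(\sigma(j/n)+\delta\big)\big\rceil .
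\]
Since $\nu\to\infty$ and $\nu=o(n)$, we have $K\le n$ and
\[
\deg\Pi_\pm=\sum_jk_j=\big(1+\varepsilon+o(1)\big)\frac{\pi^2}{2}J(w)\frac{n^2}{\ell}.
\]
By Lemma~\ref{build}, and because $\varepsilon$ is arbitrary, it suffices to find $P,Q$ of degree $o(n^2/\ell)$ such that $H\ge E$ everywhere and $H(s_j)\le TE(s_j)$ for all $j$.

\medskip\noindent\textit{Step 1: $E$ is large at the roots.}
For $0<y\le n$ and every $i$,
\begin{equation}\label{sep}
k_i|S(y)-s_i|\ge\lambda|y-i|\,\frac{\sigma(i/n)+\delta}{\sigma(i/n)+C|y-i|/n}
\ge\min\Big\{\lambda|y-i|,\ \frac{\nu\delta}{C}\Big\}.
\end{equation}
Since $g$ is decreasing and $\nu g(\nu\delta/C)\to0$, this gives
\[
\sum_{i\ne j}g\big(k_i(s_j-s_i)\big)\le2\sum_{l\ge1}g(\lambda l)+n\,g(\nu\delta/C)\le\frac{\pi^2/2+o(1)}{\lambda}=\frac{\ell}{1+\varepsilon}+o(\ell).
\]
Moreover, $\log k_j\ge\log(\nu\delta)=\log n-o(\ell)$. By~\eqref{Eroot},
\begin{equation}\label{margin}
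T\,E(s_j)\ge e^{\varepsilon\ell/2}\quad\text{for all } j .
\end{equation}
If $\ell\ge\log^2n$, the right-hand side exceeds $K$, and we can take $P=K-1$ and $Q=1$. From now on we assume that $\ell<\log^2n$, so that $\lambda\ge1/\log^2n$ and $\nu\delta\ge n/\log^3n$.

\medskip\noindent\textit{Step 2: $\log E$ is $\Lambda$-Lipschitz on $\mathbb R$, with $\Lambda=O(n\log n)$.}
Where $s_j$ is the root nearest to $s$, we have, with $u=|s-s_j|$,
\[
\log E(s)=g(u)-g(k_ju)-\sum_{i\ne j}g\big(k_i(s-s_i)\big).
\]
Since $0\le1/v-1/\sinh v\le1$ for $v>0$, the derivative of $g(u)-g(k_ju)$ is at most $k_j$ in absolute value. The derivative of the $i$th term of the sum is, in absolute value, at most
\[
\frac1{|s-s_i|}\le\frac2{|s_j-s_i|}\le\frac{2n\max\sigma}{|i-j|}.
\]
Summing over $i$ proves the claim.

\medskip\noindent\textit{Step 3: away from the ends, $E$ is nearly maximal at the roots.}
We claim that
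\begin{equation}\label{flat}
E(S(y))\le(1+o(1))\,E(s_j)\quad\text{if } n^{3/4}\le j\le n-n^{3/4}\text{ and }|y-j|\le n^{1/4}.
\end{equation}
Put $\sigma_j=\sigma(j/n)\ge cn^{-1/4}$ and $\mu=k_j/(n\sigma_j)\ge\lambda$, and suppose first that $y\notin\mathbb Z$. For $|t-j|\le n^{1/2}$, we have $\sigma(t/n)=\sigma_j(1+O(n^{-1/4}))$. For $|i-j|\le n^{1/2}$, it follows that $k_i=k_j(1+O(n^{-1/4}))$ and
\[
k_i|S(y)-s_i|=\mu|y-i|\,\big(1+O(n^{-1/4})\big).
\]
For $v>0$ and $|\theta|\le1/2$, we have $|g(v+\theta v)-g(v)|\le|\theta|\,v/\sinh(v/2)$. The function $v/\sinh(v/2)$ is bounded, decreasing and integrable. Replacing $g(k_i(S(y)-s_i))$ by $g(\mu(y-i))$ for all these $i$ therefore causes a total error $O(n^{-1/4}(1+1/\mu))=o(1)$. The terms with $|i-j|>n^{1/2}$ have sum $o(1)$ in both expressions, by~\eqref{sep}, $\mu\ge\lambda$ and the exponential decay of $g$.

Writing $\|y\|=\dist(y,\mathbb Z)$, we also have $d(S(y))=(1+o(1))\|y\|/(n\sigma_j)$, which tends to $0$. Altogether,
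\[
E(S(y))=(1+o(1))\,2n\sigma_j\,\Theta(y),\qquad
\Theta(y)=\frac1{\|y\|}\prod_{i\in\mathbb Z}\tanh\frac{\mu|y-i|}{2}.
\]
The error is uniform in $y$, so this extends to integers by continuity. The function $\Theta$ has period $1$. For $|y|\le1/2$ and $i\ge1$, the convexity of $g$ gives
\[
\tanh\frac{\mu(i-y)}2\,\tanh\frac{\mu(i+y)}2\le\tanh^2\frac{\mu i}2 ,
\]
while $\tanh(\mu|y|/2)\le\mu|y|/2$. Thus $\Theta$ is maximal at the integers, which proves~\eqref{flat}.

\medskip\noindent\textit{Step 4: choice of $P$ and $Q$.}
Split the indices in $[n^{3/4},n-n^{3/4}]$ into $O(n^{3/4})$ blocks of at most $n^{1/4}$ consecutive indices, and make each remaining index a block by itself. For each block, let $I$ be the convex hull of its points $s_j$, and define
\[
h_I(s)=\min\Big\{\log K,\ \max_I\log E+\Lambda\dist(s,I)\Big\},\qquad h=\min_Ih_I .
\]
By Step~2 and $E\le K$, we have $h\ge\log E$. By~\eqref{flat}, and trivially for blocks with one index, $h(s_j)\le\log E(s_j)+o(1)$ for all $j$. By~\eqref{margin}, each $h_I$ has total variation at most $2\log(KT)\le2\ell$. Since $|h'|\le\sum_I|h_I'|$ almost everywhere, the $\Lambda$-Lipschitz function $h$ has total variation $O(n^{3/4}\log^2n)$.

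Fix $\tau\in(0,1]$ with $e^{30\tau}\le\inf_nT_n$. Lemma~\ref{approx} gives $P,Q$ of degree $O(n^{7/4}\log^3n)=o(n^2/\ell)$ for which $H\ge e^h\ge E$ and
\[
\frac{H(s_j)}{E(s_j)}\le\frac1{E(s_j)}+e^{29\tau}\le T\big(e^{-\varepsilon\ell/2}+e^{-\tau}\big)\le T .
\]
This completes the proof.
\end{proof}

For roots in geometric progression, that is, $w(x)=1/(Lx)$ on $[1,e^L]$, we have $J(w)=1/L$. For the optimal pairs, the quantity $M$ of Theorem~\ref{count} is then $(1+o(1))\log(nT_n)=o(n)$, and $n=(1+o(1))\sqrt{2NLM}/\pi$. The leading constant in Theorem~\ref{count} is therefore best possible.

We can now quantify the observation of~\cite{gillis} that shifting helps.

\begin{corollary}\label{shift}
Under the assumptions of Theorem~\ref{exact}, let $\xi_n<r_1$ be arbitrary real numbers. Any pairs that have all the $r_j-\xi_n$ as $T_n$-fast fixed points have degree at least
\[
\Big(\frac{\pi^2}{2}-o(1)\Big)\frac{n^2}{\log(nT_n)}\int_a^b(x-a)\,w(x)^2\,dx .
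\]
This is attained asymptotically by monotone pairs with $\xi_n=a$.
\end{corollary}

\begin{proof}
Suppose that the bound fails along a subsequence. We may assume that $\xi_n\to\xi\in[-\infty,a]$ along it. If $\xi$ is finite, we apply Theorem~\ref{lower}, whose proof is valid for subsequences, to the density $w(\cdot+\xi)$. This is a contradiction, since $\int(x-\xi)w^2\ge\int(x-a)w^2$.

If $\xi=-\infty$, then for each fixed $L>0$ the shifted roots eventually lie in an interval $[x_0,e^Lx_0]$. The degrees are at most $An^2/\log(nT_n)$ for some constant $A$. Theorem~\ref{count} with $\varepsilon=1/2$ has $M\le\log(nT_n)+O(1)$, and gives $1/2\le\sqrt{2AL}/\pi$ in the limit. This is false for small $L$.

The last claim is Theorem~\ref{exact} for $w(\cdot+a)$.
\end{proof}

\begin{remark}\label{graeffe}
The pairs in Theorem~\ref{exact} use the roots, and their purpose is to show that the lower bound is exact. If all the $k_j$ equal $k$ and $H=k$, the coefficients of $f_n$ suffice. Indeed, $\Pi_-(x)=\pm\prod_{l=1}^kf_n(e^{2\pi\mathrm il/k}x)$ is then Graeffe's transform, and $\Pi_+$ is obtained by taking absolute values of its coefficients. Step~1 applies with $k=\lceil\nu(\max\sigma+\delta)\rceil$. When $\log^2n\le\log T_n=o(n)$, this gives the degree of Theorem~\ref{exact} with $\max_x xw(x)$ in place of $J(w)$. In that range, Graeffe's transform is asymptotically optimal for geometric roots, and within a factor $2+o(1)$ of optimal for Wilkinson's polynomial.
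\end{remark}

\begin{remark}\label{condrem}
The componentwise relative condition number of a root $r>0$ of a real polynomial $R=\sum_iR_ix^i$ is $\cond(R,r)=\sum_i|R_i|r^i/|rR'(r)|$. By~\eqref{speed}, every pair satisfies $\gamma(r)\le2/\cond(p-q,r)$, with equality if $p$ and $q$ have no monomial in common. Hence, under the assumptions of Theorem~\ref{exact}, the same asymptotic formula gives the least degree of a real multiple of $f_n$ in which all the $r_j$ have condition number at most $2T_n$.
\end{remark}

\section{Numerical Example}\label{ex}

Let $f(x)=\prod_{j=1}^n(x-j)$. Rescaling $x$ changes neither degrees nor speeds, so this is the case $w=1$ on $[0,1]$, with $J(w)=1/2$. Since $a=0$, Corollary~\ref{shift} shows that shifting gains nothing to first order.

The update of~\cite{gillis} is the pair of Lemma~\ref{build} with $k_j=1$ and $H=1$. Its speeds are
\[
\gamma(j)=\prod_{i\ne j}\frac{|i-j|}{i+j}=2\binom nj^{-1}\binom{n+j}{j}^{-1}.
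\]
For $n=3$, they are $1/6$, $1/15$ and $1/10$. Taking $k_j=2$ and $H=2$ gives the monotone pair
\[
p(x)=3x^6+14x^4+147x^2+36,\qquad q(x)=x^6+42x^4+49x^2+108,
\]
whose speeds are $12/25$, $3/13$ and $4/13$.

For $n=1000$, even a tenfold increase of the degree leaves some root with speed below $10^{-62}$. To see this, apply Theorem~\ref{count} to the $701$ roots in $[300,1000]$, with $L=\log(10/3)$, $N=10^4$, $T=10^{62}$ and $\varepsilon=0.01$. Then $M<160$, and the right-hand side is below $690$. If all these roots were $T$-fast, the left-hand side would be $693.99$.

For large $n$, there is a sharp threshold at $N_0=\pi^2n^2/(4\log n)$. Fix $0<\varepsilon<1$. With degree at most $(1+\varepsilon)N_0$, some monotone pair has asymptotic ratio at most $0.1$ at every root, so that it gains a digit per iteration. With degree at most $(1-\varepsilon)N_0$, every pair that fixes the roots has speed below $n^{-\varepsilon}$ at one of them. If the allowed degree $N$ satisfies $N/n\to\infty$ and $N/N_0\to0$, the best possible smallest speed is $\exp(-(\pi^2/4+o(1))\,n^2/N)$.

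\section{Discussion}

For regularly distributed roots, we have determined to first order the degree at which a single multiplicative update reaches a given subexponential speed at all the roots. The absence of overshooting, which is the main property established in~\cite{gillis}, costs nothing at this order. Longer steps do not remove the obstruction either. Replacing $p/q$ by $(p/q)^\theta$ with $\theta\ge1$ multiplies the speeds by $\theta$, so the lower bounds apply with $\theta T$ in place of $T$.

Three questions remain. When the degree is proportional to $n$, Theorem~\ref{count} shows under Assumption~\ref{as} that the smallest speed is exponentially small, but we do not know the best exponent. When $T=1$, that is, for superlinear convergence, the lower bound holds but our construction does not apply. Finally, we do not know whether pairs of optimal degree can in general be computed from the coefficients of $f$ without first locating its roots.

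\end{document}
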